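\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\title{Finite Sample Inference for Sequential Regression:\\ The Cost of Many Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean outcome under a treatment regime with $K$ decision times is identified by $K$ sequential regressions. We determine how the length of a finite sample confidence interval for this mean must depend on $K$. We assume that the outcome is bounded, that the odds of leaving the regime at each time are at most $\Lambda/K$, and that each regression lies in a known class with uniform entropy $O(\epsilon^{-\alpha})$, $0<\alpha<2$. No further condition is placed on the treatment mechanism or the covariates, and no smoothness across time is required. In the worst case over such classes, the minimax risk and the minimax interval length are, up to logarithmic factors,
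\[
n^{-1/2}+\min\{K,n^{1/(1+\alpha)}\}^{\alpha/(2+\alpha)}\,n^{-2/(2+\alpha)} .
\]
For root-$n$ inference that is uniform in $K$, the Donsker threshold $\alpha=2$ is therefore replaced by $\alpha=1$.

The class underlying the highly adaptive lasso, mixtures of orthant indicators, lies on this new threshold. For regressions of bounded sectional variation in a known $d$-dimensional summary of the history, we give a tuning-free polynomial time estimator with an explicit risk bound of order $n^{-1/2}\log^d n$ for all $K$. If orthants are replaced by half-spaces in dimension $d\geq 7$, the class is still Donsker, but for $K\geq\sqrt n$ every estimator loses a power of $n$.
\end{abstract}

\section{Introduction}

We consider $n$ independent subjects who are followed over $K$ time points, and we want a confidence interval for their mean outcome had they all stayed on a given treatment regime. Survival under censoring that depends on time-varying covariates is a special case. The G-computation formula \citep{Robins86} for this mean can be written as a backward chain of $K$ regressions \citep{Bang05}, and the longitudinal targeted minimum loss-based estimator (TMLE) is built on that chain \citep{Gruber12}.

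\citet{vdL17} argued that inference for a TMLE should account for its second-order remainder, which can dominate at realistic sample sizes. He developed such inference for the TMLE based on the highly adaptive lasso (HAL), in models whose nuisance functions have bounded sectional variation norm. His article ends with two questions. One is whether the approach extends to sequential regression, where each fit supplies the outcome of the next; he conjectured that the bootstrap remains valid there. The other is whether the orthant indicators behind HAL are special among bases; he pointed to their Donsker property as the likely source of their good behavior.

For fixed $K$, the errors of the chain can be absorbed into constants. A finite sample theory cannot do this. With daily records or a finely discretized time axis, $K$ is comparable to $n$ or larger, and $K$ remainders that are each negligible need not have a negligible sum. We therefore ask what any method of inference can achieve as a function of both $n$ and $K$.

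Throughout, the outcome is bounded and the odds of leaving the regime at any one time are at most $\Lambda/K$. This is the discrete form of a bounded intensity. It keeps all inverse probability weights below $e^{\Lambda}$, so none of our findings is caused by a lack of positivity. The results are as follows.
\begin{itemize}
\item If each regression lies in a known class with uniform entropy $O(\epsilon^{-\alpha})$, $0<\alpha<2$, then there is a finite sample confidence interval of length $n^{-1/2}+\rho_{n,K}$, up to a constant and a logarithmic factor on the second term, where
\begin{equation}\label{rho}
\rho_{n,K}=\min\{K,n^{1/(1+\alpha)}\}^{\alpha/(2+\alpha)}\,n^{-2/(2+\alpha)} .
\end{equation}
For each $\alpha$ there is one class for which this order cannot be improved, at any $n$ and $K$ (Theorems \ref{thupper} and \ref{thlower}).
\item If each regression has bounded sectional variation in a known $d$-dimensional summary of the history, an explicit estimator has risk $O(n^{-1/2}\log^dn)$ uniformly in $K$ (Theorem \ref{thhal}).
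\item For mixtures of half-space indicators in dimension $d\geq7$ and $K\geq\sqrt n$, the risk is at least of order $n^{-(d+4)/(3d+2)}/\log n$ (Theorem \ref{thhalf}). Both indicator bases allow root-$n$ inference for fixed $K$, so the number of time points separates two bases that the Donsker property does not.
\end{itemize}
Our estimators are not the sequential HAL-TMLE, and we do not claim that they are efficient.

\subsection{Organization}
Section \ref{secform} formulates the problem and states the minimax rate. Section \ref{secreg} estimates the regressions so that their changes over short periods are especially accurate. Section \ref{secone} uses these fits in a one-step estimator, proves the upper bound, and gives a bootstrap interval. Section \ref{seclower} proves the lower bound. Section \ref{secex} treats the two indicator bases, and Section \ref{secdisc} is a discussion. Two technical lemmas are proved in the Appendix.

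\subsection{Where the rate comes from, and why the estimators work}
Cut the time axis into $J\leq K$ blocks. Along a subject's path the sequential regressions form a bounded martingale, so their change over a typical block has variance at most $1/J$. That change can be learned to accuracy $\tau=(nJ)^{-1/(2+\alpha)}$, which improves with $J$. However, only about $n/J$ subjects leave the regime during the block. They reveal a relative change in the hazard, in the direction of the regression error, only if it exceeds $J\tau$. The confounding that goes undetected is the product $J\tau^2$. It grows with $J$ until $J\tau=1$, and its maximum is (\ref{rho}).

To attain this rate, the larger errors made at coarse time scales must not spoil the fine ones. We force the error itself to behave like a martingale, so that its increments have to share a fixed budget. We then learn the weights of the one-step estimator one subject at a time, against all errors that remain possible. The treatment mechanism is never estimated.

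For bounded sectional variation there is a simpler route. We leave the outcomes of the subjects who stay unchanged and use regression only to impute those who leave. The error of each regression is then multiplied by a hazard, and the hazards have a bounded sum.

\subsection{Relation to literature on longitudinal estimation}
The bootstrap for the HAL-TMLE was developed further by \citet{Cai20}, rates for HAL are in \citet{Bibaut19}, and \citet{Lin26} treat the bootstrap for general debiased estimators. Multiply robust sequential regression is analyzed for fixed $K$ by \citet{Luedtke17} and \citet{Rotnitzky17}. Closest in motivation is the continuous-time TMLE of \citet{Rytgaard22}, which requires the intensities and treatment mechanism to be estimated at suitable rates. In off-policy evaluation the dependence on the horizon is a central topic \citep{Kallus20,Wang24}. That work allows a constant chance of deviation at each step and relies on Markov structure, so its bounds are not comparable with ours. We know of no earlier matching bounds in $n$ and $K$ for the cost of estimating the regressions.

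Several of our tools are borrowed. Weights that balance a function class in place of a fitted propensity score are used by \citet{Hirshberg21} for one time point and by \citet{Viviano21} for dynamic linear models. Online one-step estimators appear in \citet{Luedtke16}. Our weights use the approachability idea of \citet{Blackwell56} and \citet{Vovk05}, the multiplicative update of \citet{Cesa07}, and online chaining as in \citet{Gaillard15}. The budget argument in Section \ref{secreg} is an approximate empirical version of the uniform convexity inequalities for martingales of \citet{Pisier75}. Lower bounds that perturb two nuisance functions in a common direction follow \citet{Robins09}; see also \citet{Bala23}. The imputation estimator is related to the redistribution to the right of \citet{Efron67} and to the use of realized payoffs by \citet{Longstaff01}. Ridge regression on the HAL basis was proposed by \citet{Schuler24}, and the dyadic factorization we use is standard in discrepancy theory \citep{Matousek20}.

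\section{Formulation of the estimation problem and its minimax rate}\label{secform}

\subsection{Statistical model and target parameter}
A subject generates $L_1,A_1,\ldots,L_K,A_K,Y$ in this order. Here $L_k$ is a covariate, $A_k\in\{0,1\}$ indicates that the regime is followed at time $k$, and $Y\in[0,1]$. Write $\bar L_k=(L_1,\ldots,L_k)$. Let $T$ be the first $k$ with $A_k=0$, and put $T=K+1$ if there is none. Data recorded after $T$ are not used by our estimators and can be taken constant in our lower bounds. So we observe $n$ independent copies of
\[
O=\big(T,\ \bar L_{T\wedge K},\ YI(T=K+1)\big)\sim P_0 .
\]
We write $P_0f=\int f\,dP_0$, and $P_n$ for the empirical measure of the sample under discussion.

The treatment mechanism is $g_k=P_0(T>k\mid\bar L_k,T\geq k)$. The sequential regressions and the target parameter are
\[
Q_{K+1}=Y,\qquad Q_k=E(Q_{k+1}\mid\bar L_k,T>k),\qquad \psi_0=EQ_1 .
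\]
Under consistency and sequential randomization, $\psi_0$ is the mean outcome under the regime. The model $\M$ consists of all $P_0$ that satisfy the next two conditions.

{\bf Bounded odds of leaving the regime:} For a known $\Lambda>0$ and all $k$,
\begin{equation}\label{odds}
(1-g_k)/g_k\leq\lambda\equiv\Lambda/K .
\end{equation}

{\bf Entropy of the regressions:} For each $k$, $Q_k$ belongs to a known class $\F_k$ of $[0,1]$-valued functions of $\bar L_k$ with
\begin{equation}\label{entropy}
\sup_{\mu}\log N(\epsilon,\F_k,L^2(\mu))\leq C_0\epsilon^{-\alpha}\quad\mbox{for all }\epsilon>0 .
\end{equation}
Here $N$ is the covering number, the supremum is over finitely supported probability measures, and $0<\alpha<2$. For measurability we assume that each member of $\F_k$ is a pointwise limit of a sequence from a fixed countable subclass. Nets and approximate minimizers are chosen from that subclass.

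{\bf Two consequences:} Let $P^*$ be the law of $(\bar L_K,Y)$ obtained by replacing every $g_k$ with $1$, and put $\|f\|=P^*|f|$. For a function $f$ of $\bar L_k$, condition (\ref{odds}) gives
\begin{equation}\label{norms}
e^{-\Lambda}\|f\|\leq P_0I(T>k)|f|\leq P_0I(T\geq k)|f|\leq\|f\|,\qquad P_0I(T=k)|f|\leq\lambda\|f\| .
\end{equation}
Next let $\Hh_k$ be the $\sigma$-field of what has been observed just before $A_k$, with $\Hh_{K+1}=\sigma(O)$. The process $Z_k=Q_{k\wedge T}$ has increments $I(T>k)(Q_{k+1}-Q_k)$. It is thus a $[0,1]$-valued martingale with mean $\psi_0$, and
\begin{equation}\label{budget}
\Var Z_1+\sum_{k=1}^KE(Z_{k+1}-Z_k)^2=\Var Z_{K+1}\leq1/4 .
\end{equation}

\subsection{The minimax rate}
A finite sample $0.95$-confidence interval is one that contains $\psi_0$ with probability at least $0.95$ under every $P_0\in\M$.

\begin{theorem}\label{thupper}
Assume (\ref{odds}) and (\ref{entropy}). There are constants $C=C(\alpha,C_0,\Lambda)$ and $c=c(\alpha)$ such that, for all $n\geq2$ and $K\geq1$, some estimator $\psi_n$ satisfies
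\[
\sup_{P_0\in\M}E|\psi_n-\psi_0|\leq\delta_{n,K}\equiv C\big\{n^{-1/2}+(\log n)^c\rho_{n,K}\big\}.
\]
In particular, $\psi_n\pm20\,\delta_{n,K}$ is a finite sample $0.95$-confidence interval.
\end{theorem}

\begin{theorem}\label{thlower}
For each $\alpha\in(0,2)$ there is a class $\F_\alpha$, satisfying (\ref{entropy}) with some $C_0=C_0(\alpha)$, with the following property. Let $\F_k=\{f(L_k):f\in\F_\alpha\}$ and $\Lambda>0$. There is $c=c(\alpha,\Lambda)>0$ such that, for all $n$ and $K$, every estimator satisfies
\[
\sup_{P_0\in\M}E|\psi_n-\psi_0|\geq c\,(n^{-1/2}+\rho_{n,K}) .
\]
The same lower bound holds for the maximal expected length of every finite sample $0.95$-confidence interval. Both bounds persist if $Y$ is known to be binary, the covariates Markov, and every $g_k$ a member of $\F_k$.
\end{theorem}

For $\alpha<1$ we obtain intervals of length $O(n^{-1/2})$ whatever $K$ is. For $\alpha>1$, the worst-case rate stays at $n^{-1/2}$ until $K$ reaches $n^{(2-\alpha)/(2\alpha)}$, up to logarithms. It then deteriorates, and it settles at $n^{-1/(1+\alpha)}$ once $K\geq n^{1/(1+\alpha)}$. A particular class can be easier than the worst case, as Section \ref{sechal} shows.

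\subsection{Conventions and empirical process bounds}
Until the end of Section \ref{secone}, $a\lesssim b$ means $a\leq C(\log n)^cb$ for constants that depend only on the quantities indicated in Theorem \ref{thupper}. We may take $n$ large. We may also suppose that there are four independent samples of size $n$, since this affects only constants. Finally, we may suppose that $K$ is a power of two. To arrange this, insert at the start copies of the first time point at which nobody leaves, and double $\Lambda$.

\begin{lemma}\label{lemmaep}
In this lemma $C$ depends only on $\alpha$ and $C_1$.

(a) Let ${\cal T}$ be a class of functions bounded by $\ell\geq1$ that contains $0$ and has uniform entropy at most $C_1(\tau\epsilon)^{-\alpha}$. If $\xi$ is bounded and $P_0\varphi\xi=0$ for all $\varphi\in{\cal T}$, then
\[
E\sup_{\varphi\in{\cal T}}|P_n\varphi\xi|\leq C\ell\,(P_0\xi^2)^{1/2}\tau^{-\alpha/2}n^{-1/2}.
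\]

(b) Let ${\cal V}$ be a class of $[-2,2]$-valued functions with uniform entropy at most $C_1\epsilon^{-\alpha}$, and let $0<\gamma\leq1$. On any set of at most $2n$ points, ${\cal V}$ contains a $\gamma$-net for the maximum norm of log-cardinality at most $C\gamma^{-\alpha}\log^2(2n/\gamma)$.

(c) For such ${\cal V}$ and $\gamma$, and any nondecreasing $\chi:\mathbb R\to[0,1]$,
\[
E\sup_{v\in{\cal V}}\big\{P_0\chi(|v|-2\gamma)-2P_n\chi(|v|)\big\}\leq Cn^{-1}\gamma^{-\alpha}\log^2(2n/\gamma).
\]
\end{lemma}
The proof is in Appendix \ref{appep}. Taking $\chi(x)=\min(x_+,2)/2$ and $\gamma=n^{-1/(1+\alpha)}$ in (c) gives
\begin{equation}\label{transfer}
E\sup_{v\in{\cal V}}\{P_0|v|-2P_n|v|\}\lesssim n^{-1/(1+\alpha)} .
\end{equation}

\section{Estimation of the sequential regressions at all time scales}\label{secreg}

\subsection{An initial estimator whose rate does not depend on $K$}
\begin{lemma}\label{lemmapilot}
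From the first sample one can construct $\tilde Q_k\in\F_k$ such that
\[
\max_kE\|\tilde Q_k-Q_k\|\lesssim n^{-1/(2+\alpha)} .
\]
\end{lemma}
{\bf Proof:} Split the sample into $t=\lceil\log n\rceil$ groups of size $n'=\lfloor n/t\rfloor$, and put $\tau=(n')^{-1/(2+\alpha)}$. Start from arbitrary $Q_k^{(0)}\in\F_k$, and set $Q_{K+1}^{(i)}=Y$ for all $i$. Using group $i$, let $Q_k^{(i)}$ minimize over $f\in\F_k$, to within $\tau$, the criterion
\[
D(f)=\sup_\varphi\big|P_{n'}\varphi\,I(T>k)(Q_T^{(i-1)}-f)\big| .
\]
Here $\varphi$ ranges over the functions $f'/\tau$ truncated to $[-1,1]$, with $f'\in\F_k-\F_k$. The choice $f'=Q_k^{(i)}-Q_k$ shows that
\[
P_{n'}I(T>k)|Q_k^{(i)}-Q_k|\leq\tau+D(Q_k^{(i)})+D(Q_k)\leq2\tau+2D(Q_k).
\]
Moreover,
\[
I(T>k)(Q_T^{(i-1)}-Q_k)=(Z_{K+1}-Z_k)+I(k<T\leq K)(Q_T^{(i-1)}-Q_T).
\]
Put $r_k^{(i)}=E\|Q_k^{(i)}-Q_k\|$. Lemma \ref{lemmaep}(a) and (\ref{norms}) give $ED(Q_k)\leq C\tau+\lambda\sum_{j>k}r_j^{(i-1)}$. By (\ref{transfer}) and (\ref{norms}) there is then an $\varepsilon\lesssim n^{-1/(2+\alpha)}$ with
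\[
r_k^{(i)}\leq\varepsilon+4e^\Lambda\lambda\sum_{k<j\leq K}r_j^{(i-1)} .
\]
There are at most $K^i/i!$ increasing sequences of $i$ time points. With $C'=4\Lambda e^\Lambda$, iteration therefore gives $r_k^{(t)}\leq e^{C'}\varepsilon+(C')^t/t!$. The last term is $O(1/n)$, so we take $\tilde Q_k=Q_k^{(t)}$. $\Box$

\subsection{Faster rates for increments}
{\bf Time scales:} Put $\kappa=1/(1+\alpha)$ if $\alpha\geq1$, and $\kappa=(1+\alpha)/4$ if $\alpha<1$. Let $J$ be the largest power of two not exceeding $\min(K,n^\kappa)$. Put $\ell=\log(1+2n)$, and let $F$ be the smallest power of two with
\begin{equation}\label{fanout}
F^{\alpha/(4+2\alpha)}\geq5\ell .
\end{equation}
Let $J_j=\min(F^j,J)$ for $j=0,\ldots,m$, where $m$ is the first index with $J_m=J$. Note that $\ell,F,m\lesssim1$.

At level $j$ we divide $\{1,\ldots,K\}$ into $J_j$ consecutive blocks of equal length. The block containing $k$ is written $[l_j(k),r_j(k))$. Put
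\[
\tau_j=(nJ_j)^{-1/(2+\alpha)} .
\]
Since $J\leq n^{1/(1+\alpha)}$, we have $\tau_j\geq n^{-1/(1+\alpha)}$ and $J_j\tau_j\leq1$.

{\bf A convex function:} Let $\phi_\tau(x)=\mbox{sign}(x)\log(1+|x|/\tau)$ and $\Phi_\tau(x)=\int_0^x\phi_\tau$. For $\tau\geq1/n$ and $x,y\in[-2,2]$ we have $|\phi_\tau(x)|\leq\ell$ and
\begin{equation}\label{Phi}
|x|-\tau\leq\Phi_\tau(x)\leq\ell|x|,\qquad
\Phi_\tau(y)-\Phi_\tau(x)\geq\phi_\tau(x)(y-x)+\frac{(y-x)^2}{2(\tau+|x|+|y|)} .
\end{equation}
Indeed, the maximum of $|x|-\Phi_\tau(x)$ is $(e-2)\tau$, and $\Phi_\tau''(x)=1/(\tau+|x|)$.

{\bf The estimator:} For a candidate $f=(f_1,\ldots,f_K)\in\prod_k\F_k$, put $f_{K+1}=Y$ and
\[
\check f_k=I(T\geq k)f_k+I(T<k)\tilde Q_T .
\]
On the second sample define, for $l\leq k<r\leq K+1$,
\[
D_j(f;l,k,r)=\sup_{u,v}\Big|P_n\,\phi_{\tau_j}\big(I(T\geq k)u-I(T\geq l)v\big)\,(\check f_r-\check f_k)\Big| ,
\]
where $u\in\F_k-\F_k$ and $v\in\F_l-\F_l$. This measures how far $\check f$ is from being a martingale. We combine these quantities into
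\begin{align*}
D(f)={}&\frac{D_0(f;1,1,K+1)}{\tau_0}+\sum_{j=0}^m\frac1{K\tau_j}\sum_{k=1}^KD_j\big(f;l_j(k),k,r_j(k)\big)\\
&+\sum_{j=0}^{m-1}\frac1{K\tau_j}\sum_{k=1}^KD_j\big(f;l_j(k),l_{j+1}(k),r_{j+1}(k)\big).
\end{align*}
Let $\hat Q$ minimize $D$ to within $1$, and write $e_k=\hat Q_k-Q_k$.

\begin{lemma}\label{lemmamulti}
We have $E\|e_1\|\lesssim\tau_0$ and, for $j=0,\ldots,m$,
\[
\frac1K\sum_{k=1}^KE\|e_k-e_{l_j(k)}\|\lesssim\tau_j .
\]
\end{lemma}
{\bf Proof:} {\em The criterion at the truth.} We have
\[
\check Q_r-\check Q_k=(Z_r-Z_k)+I(k\leq T<r)(\tilde Q_T-Q_T).
\]
The test functions in $D_j(\cdot\,;l,k,r)$ are $\Hh_k$-measurable and bounded by $\ell$. Their uniform entropy is at most $C(\tau_j\epsilon)^{-\alpha}$, because $\phi_\tau$ is $1/\tau$-Lipschitz. Suppose that $[k,r)$ lies in a level-$j$ block $b$, and let $\sigma_b^2$ be the variance of the increment of $Z$ over $b$. Lemmas \ref{lemmaep}(a) and \ref{lemmapilot} and (\ref{norms}) give
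\[
ED_j(Q;l,k,r)\lesssim\sigma_b\tau_j^{-\alpha/2}n^{-1/2}+\tau_0/J_j .
\]
By (\ref{budget}), the average of $\sigma_b$ over level $j$ is at most $J_j^{-1/2}$. Also $(nJ_j)^{-1/2}\tau_j^{-\alpha/2}=\tau_j$ and $\tau_0/J_j\leq\tau_j$. Hence $\Omega\equiv2D(Q)+1$ satisfies $E\Omega\lesssim1$.

{\em The error is almost a martingale.} Put $x_k=I(T\geq k)e_k$ and $x_{K+1}=0$. Let
\[
\nu_j(l,k,r)=D_j(\hat Q;l,k,r)+D_j(Q;l,k,r).
\]
The choice $u=e_k$, $v=e_l$ gives
\begin{equation}\label{almost}
|P_n\phi_{\tau_j}(x_k-x_l)(x_r-x_k)|\leq\nu_j(l,k,r).
\end{equation}
Since $D(\hat Q)+D(Q)\leq\Omega$, each average of $\nu_j$ that corresponds to a term of $D$ is at most $\Omega\tau_j$.

Let $\eta_j$ be the average of $P_n|x_r-x_l|$ over the level-$j$ blocks $[l,r)$. Take $u=e_1$ and $v=0$ in the first term of $D$, and use $x\phi_\tau(x)\geq\Phi_\tau(x)\geq|x|-\tau$. This gives $\eta_0=P_n|x_1|\leq2\Omega\tau_0$.

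{\em From one level to the next.} Fix a level-$j$ block with $j<m$. Let $l=k_0<\cdots<k_{F'}=r$ be the endpoints of its $F'=J_{j+1}/J_j$ sub-blocks. Put $y_i=x_{k_i}-x_l$, $\nu_i=\nu_j(l,k_i,k_{i+1})$, and
\[
B_i=P_n\frac{(y_{i+1}-y_i)^2}{2(\tau_j+|y_i|+|y_{i+1}|)},\qquad
\Gamma=\tau_j+\ell P_n|x_r-x_l|+\sum_{i<F'}\nu_i .
\]
By (\ref{Phi}) and (\ref{almost}),
\[
P_n\Phi_{\tau_j}(y_{i+1})-P_n\Phi_{\tau_j}(y_i)\geq B_i-\nu_i .
\]
Summing from $i$ to $F'-1$ shows that $P_n|y_i|\leq\Gamma$ for every $i$. Summing from $0$, where $y_0=0$, shows that $\sum_iB_i\leq\Gamma$. The Cauchy--Schwarz inequality gives $(P_n|y_{i+1}-y_i|)^2\leq6\Gamma B_i$, and so
\[
\frac1{F'}\sum_{i<F'}P_n|y_{i+1}-y_i|\leq\sqrt{6/F'}\;\Gamma .
\]
Average over the level-$j$ blocks and divide by $\tau_{j+1}=(F')^{-1/(2+\alpha)}\tau_j$:
\[
\frac{\eta_{j+1}}{\tau_{j+1}}\leq\sqrt6\,(F')^{-\alpha/(4+2\alpha)}\Big(\ell\,\frac{\eta_j}{\tau_j}+2F\Omega\Big).
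\]
When $F'=F$, condition (\ref{fanout}) bounds the right side by $\eta_j/(2\tau_j)+F\Omega$. By induction, $\eta_j\leq2F\Omega\tau_j$ on these levels. Only the last step can have $F'<F$, and it costs one more factor of order $\ell$. Thus $E\eta_j\lesssim\tau_j$ for all $j\leq m$.

{\em Times inside a block.} For $k$ in a level-$j$ block $[l,r)$, (\ref{Phi}) and (\ref{almost}) give
\[
P_n|x_k-x_l|\leq\tau_j+\ell P_n|x_r-x_l|+\nu_j(l,k,r).
\]
The expectation of the right side, averaged over $k$, is $\lesssim\tau_j$. The left side is at least $P_nI(T\geq k)|e_k-e_l|$. We pass to $\|\cdot\|$ by (\ref{transfer}) and (\ref{norms}), using $n^{-1/(1+\alpha)}\leq\tau_j$. The bound for $e_1$ follows from the bound for $\eta_0$ in the same way. $\Box$

\section{A one-step estimator with sequentially learned weights}\label{secone}

\subsection{Exact expansion}
Consider weights $W_0=1$ and $W_k\in\{W_{k-1},(1+\lambda)W_{k-1}\}$, where $W_k$ is $\Hh_k$-measurable. They lie in $[1,e^\Lambda]$. With $\hat Q_{K+1}=Y$, put
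\[
U=\hat Q_1+\sum_{k=1}^KW_kI(T>k)(\hat Q_{k+1}-\hat Q_k).
\]
Summation by parts gives the exact expansion
\begin{equation}\label{expansion}
U=\xi+\sum_{k=1}^K\beta_ke_k,
\end{equation}
where
\[
\xi=Z_1+\sum_{k=1}^KW_k(Z_{k+1}-Z_k),\qquad\beta_k=W_{k-1}I(T\geq k)-W_kI(T>k).
\]
By (\ref{budget}) and the identity $\xi=Z_{K+1}+\sum_k(W_k-W_{k-1})(Z_{K+1}-Z_k)$,
\begin{equation}\label{xi}
E\xi=\psi_0,\qquad|\xi-\psi_0|\leq e^\Lambda,\qquad\Var Z_{K+1}\leq\Var\xi\leq e^{2\Lambda}/4 .
\end{equation}
For an interval $b=[l,r)$ let
\[
\beta_b=\sum_{k\in b}\beta_k=W_{l-1}I(T\geq l)-W_{r-1}I(T\geq r).
\]
Since $|\beta_k|\leq e^\Lambda\{I(T=k)+\lambda I(T>k)\}$, we have
\begin{equation}\label{beta}
|\beta_b|\leq e^\Lambda,\qquad E(|\beta_b|\mid\Hh_l)\leq2e^\Lambda\lambda(r-l)I(T\geq l).
\end{equation}

Condition (\ref{odds}) lets us control the sign of the bias along any one known process. Let $\bar e_k$ be $\Hh_k$-measurable, and choose
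\begin{equation}\label{rule}
W_k=W_{k-1}\{1+\lambda I(T\geq k,\ \bar e_k>0)\}.
\end{equation}
Then, whatever $g_k$ is,
\begin{equation}\label{sign}
E(\beta_k\bar e_k\mid\Hh_k)=I(T\geq k)W_{k-1}\bar e_k\{1-g_k-\lambda g_kI(\bar e_k>0)\}\leq0 .
\end{equation}
We will choose $\bar e$ from the earlier subjects so that it competes with both $e$ and $-e$.

\subsection{Finite sets that represent the error}
For a block $b$ of level $j\geq1$ with left endpoint $l$, let $l'$ be the left endpoint of the level-$(j-1)$ block containing it, and put $u_b=e_l-e_{l'}$. For the block of level $0$ put $u_b=e_1$. Summing over the blocks of all levels that contain $k$,
\begin{equation}\label{telescope}
e_k=\sum_{b\ni k}u_b+(e_k-e_{l_m(k)}).
\end{equation}
By Lemma \ref{lemmamulti} and the triangle inequality, the average of $E\|u_b\|$ over level $j$ is $\lesssim\tau_j$.

Let $\gamma_s=2^{-s}$ for $s=0,\ldots,\bar s$. Here $\bar s$ is the first index with $\gamma_{\bar s}\leq J\tau_m^2$ if $\alpha\geq1$, and the first with $\gamma_{\bar s}\leq1/n$ if $\alpha<1$. For each $k$ and $s$, use Lemma \ref{lemmaep}(b) to choose a $\gamma_s$-net of $\F_k$ for the maximum norm over the subjects of the third sample with $T\geq k$. Let $Q_{k,s}$ be its member closest to $Q_k$. Lemma \ref{lemmaep}(c) with $\chi(x)=I(x>\gamma_s)$ gives
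\[
E\,P_0\big(T\geq k,\ |Q_{k,s}-Q_k|>3\gamma_s\big)\lesssim\gamma_s^{-\alpha}/n .
\]
Let $u_{b,s}$ be $u_b$ with each $Q_k$ replaced by $Q_{k,s}$. The event ${\cal E}_{b,s}=\{|u_{b,s}-u_b|>6\gamma_s\}$ then satisfies
\begin{equation}\label{bad}
E\,P_0(T\geq l,\ {\cal E}_{b,s})\lesssim\gamma_s^{-\alpha}/n .
\end{equation}

Put $v_{b,s}=u_{b,s}I(|u_{b,s}|>7\gamma_s)$. For $s\geq1$, let $h_{b,s}$ be $v_{b,s}-v_{b,s-1}$ truncated to $[-39\gamma_s,39\gamma_s]$. Note that $v_{b,0}=0$ and that ${\cal E}_{b,0}$ is empty. Outside ${\cal E}_{b,s}$ we have $|v_{b,s}-u_b|\leq13\gamma_s$, and $v_{b,s}\neq0$ implies $|u_b|>\gamma_s$. So no truncation occurs before the first $s$ at which ${\cal E}_{b,s}$ holds, and the terms from that $s$ onward add up to at most $78\gamma_s$ in absolute value. It follows that
\begin{align}
\Big|u_b-\sum_{s=1}^{\bar s}h_{b,s}\Big|&\leq13\gamma_{\bar s}+104\sum_{s=1}^{\bar s}\gamma_sI({\cal E}_{b,s}),\label{chain1}\\
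I(h_{b,s}\neq0)&\leq I(|u_b|>\gamma_s)+I({\cal E}_{b,s})+I({\cal E}_{b,s-1}).\label{chain2}
\end{align}

The function $h_{b,s}$ is unknown, but it is determined by $\hat Q$ and at most four net members. Let $\G_{b,s}$ consist of all functions obtained as those members vary, together with their negatives. This is a known set of functions of $\bar L_l$, bounded by $39\gamma_s$. It contains $\pm h_{b,s}$, and $\log|\G_{b,s}|\lesssim\gamma_s^{-\alpha}$.

\subsection{The estimator and its risk}
For a block $b$ of level $j$ and $1\leq s\leq\bar s$, put
\[
p_{j,s}=\min(1,\tau_j/\gamma_s),\qquad
\theta_{b,s}=\frac1{78e^\Lambda\gamma_s}\min\bigg\{1,\Big(\frac{J_j\gamma_s^{-\alpha}}{np_{j,s}}\Big)^{1/2}\bigg\}.
\]
Process the subjects $O_1,\ldots,O_n$ of the fourth sample in order. For subject $t$:
\begin{enumerate}
\item Let $\bar h_{b,s,t}$ be the average of the functions $h\in\G_{b,s}$, with weights proportional to $\prod_{t'<t}\{1+\theta_{b,s}\beta_{b,t'}h(O_{t'})\}$.
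\item For $k\leq T_t\wedge K$, put $\bar e_{k,t}=\sum_{b\ni k}\sum_s\bar h_{b,s,t}(O_t)$.
\item Define $W_{k,t}$ by (\ref{rule}), and compute $U_t$ and all $\beta_{b,t}$.
\end{enumerate}
Only observed values are needed, because $\beta_b=0$ when $T$ precedes $b$. Our estimator is $\psi_n=n^{-1}\sum_tU_t$.

{\bf Proof of Theorem \ref{thupper}:} Given the first three samples and the earlier subjects, $\bar e_{k,t}$ is $\Hh_k$-measurable for subject $t$. Hence (\ref{xi}), (\ref{beta}) and (\ref{sign}) hold conditionally. By (\ref{expansion}),
\begin{equation}\label{linear}
\psi_n-\psi_0=\frac1n\sum_t(\xi_t-\psi_0)+R_n,\qquad R_n=\frac1n\sum_t\sum_k\beta_{k,t}e_k(O_t).
\end{equation}
The first term is an average of martingale differences, with standard deviation at most $e^\Lambda/(2\sqrt n)$.

Put $R_n'=n^{-1}\sum_t\sum_{b,s}\beta_{b,t}h_{b,s}(O_t)$. By (\ref{telescope}), (\ref{chain1}), (\ref{bad}), (\ref{beta}) and Lemma \ref{lemmamulti},
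\begin{equation}\label{approx}
E|R_n-R_n'|\lesssim\tau_mI(J<K)+\gamma_{\bar s}+\max_s\gamma_s^{1-\alpha}/n .
\end{equation}
The indicator appears because $l_m(k)=k$ when $J=K$.

To bound $R_n'$, fix $b$ and $s$, drop them from the notation, and put $z_t(h)=\beta_th(O_t)$. Then $|\theta z_t(h)|\leq1/2$ for $h\in\G$. By the definition of $\bar h_t$,
\[
\sum_{h\in\G}\prod_{t\leq n}\{1+\theta z_t(h)\}=|\G|\prod_{t\leq n}\{1+\theta z_t(\bar h_t)\}.
\]
Since $x-x^2\leq\log(1+x)\leq x$ for $|x|\leq1/2$, every $h\in\G$ satisfies
\[
\sum_tz_t(h)\leq\sum_tz_t(\bar h_t)+\frac{\log|\G|}\theta+\theta\sum_tz_t(h)^2 .
\]
Apply this to all the $h_{b,s}$ and add, and then do the same with their negatives. We get
\[
n|R_n'|\leq\sum_t\sum_k\beta_{k,t}\bar e_{k,t}+\sum_{b,s}\bigg\{\frac{\log|\G_{b,s}|}{\theta_{b,s}}+\theta_{b,s}\sum_t\beta_{b,t}^2h_{b,s}(O_t)^2\bigg\}.
\]
The first sum has nonpositive expectation by (\ref{sign}). By (\ref{beta}), (\ref{chain2}), (\ref{bad}) and Markov's inequality,
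\[
\sum_{b\ {\rm of\ level}\ j}E\beta_{b,t}^2h_{b,s}(O_t)^2\lesssim\gamma_s^2\,(p_{j,s}+\gamma_s^{-\alpha}/n).
\]
Now insert the value of $\theta_{b,s}$ and add (\ref{approx}). Since there are only logarithmically many pairs $(j,s)$,
\begin{equation}\label{remainder}
E|R_n|\lesssim\tau_mI(J<K)+\gamma_{\bar s}+\max_{j,s}\bigg\{\Big(\frac{J_jp_{j,s}}n\Big)^{1/2}\gamma_s^{1-\alpha/2}+\frac{J\gamma_s^{1-\alpha}}n\bigg\}.
\end{equation}

{\em The case $\alpha\geq1$.} Put $\rho=J\tau_m^2\leq\rho_{n,K}$, so that $\rho/2<\gamma_{\bar s}\leq\rho$. If $J<K$, then $2J>n^{1/(1+\alpha)}$, so $J\tau_m\geq1/2$ and $\tau_m\leq2\rho$. Next, $p_{j,s}^{1/2}\gamma_s^{1-\alpha/2}\leq\tau_j^{1-\alpha/2}$, and
\[
(J_j/n)^{1/2}\tau_j^{1-\alpha/2}=J_j\tau_j^2\leq\rho .
\]
Finally, $J\gamma_s^{1-\alpha}/n\leq2J\rho^{1-\alpha}/n=2\rho(J\tau_m)^{2-\alpha}\leq2\rho$. Thus $E|R_n|\lesssim\rho_{n,K}$.

{\em The case $\alpha<1$.} Now $p_{j,s}^{1/2}\gamma_s^{1-\alpha/2}\leq\tau_j^{1/2}$, so (\ref{remainder}) gives
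\[
E|R_n|\lesssim\tau_mI(J<K)+(J\tau_m/n)^{1/2}+J/n .
\]
If $J<K$, then $\tau_m$ has order $n^{-(5+\alpha)/(8+4\alpha)}$. Since $J\leq n^{(1+\alpha)/4}$, the quantity $J\tau_m=(J^{1+\alpha}/n)^{1/(2+\alpha)}$ is bounded by a negative power of $n$, and $J/n\leq n^{-(3-\alpha)/4}$. All three terms are therefore $O(n^{-1/2-c'})$ for some $c'>0$.

This proves the risk bound in both cases. The coverage follows from Markov's inequality. $\Box$

\subsection{A bootstrap interval in the root-$n$ regime}
The interval in Theorem \ref{thupper} is conservative. When the remainder is negligible, it can be replaced by an asymptotically exact one. Split the data into $V=\lceil\log n\rceil$ batches of equal size and compute the estimator in each. Let $\bar\psi$ be the mean of the $V$ estimates, and let $\bar\psi^{\#}$ be the mean of $V$ draws with replacement from them.

\begin{corollary}\label{corboot}
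Consider any sequence of models and distributions satisfying (\ref{odds}) and (\ref{entropy}) with fixed $\alpha,C_0,\Lambda$, and with $\Var_{P^*}Y$ bounded away from zero. Suppose that $\alpha<1$, or that $K\leq n^{a}$ for a fixed $a<(2-\alpha)/(2\alpha)$. Then, in probability,
\[
\sup_x\big|P(\bar\psi^{\#}-\bar\psi\leq x\mid\mbox{data})-P_0(\bar\psi-\psi_0\leq x)\big|\to0 .
\]
The resulting bootstrap interval has coverage tending to $0.95$ and length $O_P(n^{-1/2})$.
\end{corollary}
{\bf Proof:} By (\ref{linear}), the estimate in batch $i$ is $\psi_0+(V/n)^{1/2}(X_i+r_i)$, where the $X_i$ are i.i.d.\ normalized martingale sums. Our remainder bounds give $E|r_i|=O(n^{-c'})$ for some $c'>0$, so $V\max_i|r_i|\to0$ in probability. By (\ref{xi}) and Azuma's inequality, the $X_i$ have mean zero and bounded fourth moments. Their variance is bounded below because $\Var Z_{K+1}\geq e^{-\Lambda}\Var_{P^*}Y$.

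Consequently the empirical variance of the $X_i+r_i$ is $\Var X_1+o_P(1)$, and their empirical third absolute moment is $O_P(1)$. Apply the Berry--Esseen theorem to the $X_i$, and conditionally to the bootstrap draws. Both distributions are then approximated in Kolmogorov distance by $N(0,\Var X_1/n)$, which gives all the claims. $\Box$

\section{The lower bound}\label{seclower}

\subsection{A survival study with a new confounder in each period}
Let $\mu$ be a probability measure, and let $\dagger$ be a point outside its support. Fix $J\leq K$ and $0<c_0\leq\min(\Lambda,1)/8$, and put $\vartheta=c_0/J$. Divide the time points into $J$ periods, each of length at least $K/(2J)$. Choose a sign $\varsigma\in\{-1,1\}$ and functions $u_1,\ldots,u_J$ with
\begin{equation}\label{ucond}
|u_b|\leq1,\qquad\mu u_b=0,\qquad\mu u_b^2=a^2 .
\end{equation}
A subject who enters period $b$ alive and on the regime independently draws a covariate $X$ and one of three fates. Their joint densities with respect to $\mu$ are
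\begin{equation}\label{fates}
\begin{array}{ll}
\mbox{leaves the regime:}&\vartheta(1+u_b),\\
\mbox{stays, and dies at the end of the period:}&(1-\vartheta)\vartheta(1+\varsigma u_b),\\
\mbox{stays and survives:}&(1-\vartheta)(1-\vartheta-\varsigma\vartheta u_b).
\end{array}
\end{equation}
Throughout the period $L_k=X$. A subject who leaves does so at a uniformly chosen time point of the period. After death, $L_k=\dagger$ and $A_k=1$. The outcome $Y$ indicates survival to the end.

The odds of leaving at a given time in a period of length $t$ are at most $4\vartheta/t\leq\Lambda/K$, so (\ref{odds}) holds. The covariate has density $1+\vartheta u_b$. Under $P^*$, a period is therefore survived with probability $\pi_\varsigma=1-\vartheta-\varsigma\vartheta^2a^2$. For $k$ in period $b$ this gives
\begin{equation}\label{Qlower}
Q_k(x)=\pi_\varsigma^{J-b}\{1-\vartheta-\varsigma\vartheta u_b(x)\},\qquad Q_k(\dagger)=0,\qquad\psi_0=\pi_\varsigma^J .
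\end{equation}

\begin{lemma}\label{lemmamix}
Let $\Pi$ be a distribution on functions satisfying (\ref{ucond}). Suppose that $\M$ contains the above distributions for both signs and all $u_1,\ldots,u_J$ in the support of $\Pi$. Suppose also that independent $u,u'\sim\Pi$ satisfy
\begin{equation}\label{chi}
\big[E\exp\{2n\vartheta\,\mu(uu')\}\big]^J\leq1.04 .
\end{equation}
Then the maximal risk of any estimator, and the maximal expected length of any finite sample $0.95$-confidence interval, are at least $0.4\,c_0^2a^2/J$.
\end{lemma}
{\bf Proof:} The two values of $\psi_0$ differ by at least
\[
2J\vartheta^2a^2(1-2\vartheta)^{J-1}\geq c_0^2a^2/J .
\]
Give the statistician more data, namely an independent draw from (\ref{fates}) for every subject and every period. The actual observations can be generated from these draws.

Let $\ell_u$ be the likelihood ratio of one draw relative to the reference law with $u=0$. For either sign, summing over the three fates shows that the reference expectation of $\ell_u\ell_{u'}$ is
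\[
1+\{\vartheta+(1-\vartheta)\vartheta+\vartheta^2\}\mu(uu')=1+2\vartheta\mu(uu').
\]
Draw $u_1,\ldots,u_J$ independently from $\Pi$, and call the resulting mixture $\bar P_\varsigma$. The periods are independent, so by (\ref{chi}) the $\chi^2$-divergence of $\bar P_\varsigma$ from the reference law is at most $0.04$. The total variation distance between $\bar P_1$ and $\bar P_{-1}$ is thus at most $0.2$.

It follows that the two average risks of an estimator sum to at least $0.8$ times the gap between the values of $\psi_0$. Likewise, a confidence interval contains both values with $\bar P_1$-probability at least $0.7$. $\Box$

\subsection{Proof of Theorem \ref{thlower}}
Let $\mu$ be uniform on $[0,1]$, and let $r_1,r_2,\ldots$ be the Rademacher functions. Let $\F_\alpha$ consist of all $f:[0,1]\cup\{\dagger\}\to[0,1]$ whose restriction to $[0,1]$ has the form
\[
f=c+c'r_i,\qquad i\geq1,\qquad|c'|\leq\{\log(i+1)\}^{-1/\alpha}.
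\]
When $\log(i+1)>(2/\epsilon)^\alpha$, the term $c'r_i$ is smaller than $\epsilon/2$. For $\epsilon\leq1$ the covering number in supremum norm is therefore at most $\exp\{(2/\epsilon)^\alpha\}(C/\epsilon)^3$, which gives (\ref{entropy}).

Take
\[
J=\lfloor\min(K,n^{1/(1+\alpha)})\rfloor,\qquad\tau=(nJ)^{-1/(2+\alpha)},\qquad a=J\tau\leq1 .
\]
Then $n\vartheta a^2=c_0\tau^{-\alpha}$. Let $\Pi$ be uniform on $\{ar_1,\ldots,ar_p\}$, where $p=\lceil100J\exp(2c_0\tau^{-\alpha})\rceil$. By orthogonality, the left side of (\ref{chi}) is at most $\{1+1/(100J)\}^J\leq1.04$.

Since $J\leq1/\tau$, we have $\log(p+1)\leq(6+1/\alpha)\tau^{-\alpha}$. Choose $c_0$ so that also $2c_0\leq(6+1/\alpha)^{-1/\alpha}$. Then
\[
2\vartheta a=2c_0\tau\leq\{\log(p+1)\}^{-1/\alpha},
\]
so the regressions (\ref{Qlower}) lie in $\F_\alpha$. At the $i$th time point of a period of length $t$,
\[
1-g_k=\frac{\vartheta(1+u_b)/t}{1-\vartheta+\vartheta(1+u_b)\{1-(i-1)/t\}} .
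\]
This is a $2\vartheta$-Lipschitz function of $u_b\in\{-a,a\}$, so $g_k\in\F_\alpha$ as well.

Lemma \ref{lemmamix} now gives a lower bound of order $a^2/J=J\tau^2\geq\rho_{n,K}/2$. The bound of order $n^{-1/2}$ comes from the submodel in which nobody leaves, the covariates are constant, and $Y$ is Bernoulli. $\Box$

\section{Examples}\label{secex}

\subsection{Orthant indicators: bounded sectional variation}\label{sechal}
{\bf Statistical model:} Let $S_k\in[0,1]^d$ be a known function of $\bar L_k$. Suppose that $Q_k=q_k(S_k)$, where $q_k$ is a $[0,1]$-valued cadlag function with sectional variation norm at most $M$. Such a function can be written as
\begin{equation}\label{orthant}
q_k(x)=\int I(x\geq u)\,d\mu_k(u)
\end{equation}
for a signed measure $\mu_k$ of total variation at most $M$ \citep{Gill95}. The distribution of $S_k$ is arbitrary.

{\bf Entropy:} Any $N\geq2$ points in $\mathbb R^d$ can be given signs whose sum over every axis-parallel box is at most $C_d\log^dN$ in absolute value \citep{Nikolov17}. Suppose that our class shatters $N$ points with margin $\gamma$. Take the two functions that realize these signs and their opposites, and form the signed sum of their difference. By (\ref{orthant}) this gives $N\gamma\leq MC_d\log^dN$.

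For a class bounded by one, the uniform entropy at scale $\epsilon<1$ is at most $C\log(2/\epsilon)$ times the shattering dimension at margin $c\epsilon$, for absolute constants $C,c$ \citep{Mendelson03}. Our class therefore satisfies (\ref{entropy}) for every $\alpha>1$. For fixed $d$, $M$ and $a<1/2$, Theorem \ref{thupper} and Corollary \ref{corboot} give root-$n$ intervals whenever $K\leq n^a$. The following estimator covers all $K$ and is much simpler.

{\bf Features:} Put $p=1+\lceil\log_2n\rceil$, and let $I_k=\{i:T_i\geq k\}$. For $i\in I_k$, replace each coordinate of $S_{k,i}$ by the number of subjects in $I_k$ with a strictly smaller value. The resulting rank vector lies in exactly $p^d$ dyadic boxes of $\{0,\ldots,2^{p-1}-1\}^d$. Let $\phi_{k,i}$ be its vector of box indicators divided by $p^{d/2}$, so that $\|\phi_{k,i}\|_2=1$.

On these ranks an orthant is a disjoint union of at most $p^d$ dyadic boxes. By (\ref{orthant}) there is thus a vector $\theta_k$ with
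\begin{equation}\label{features}
Q_{k,i}=\phi_{k,i}^\top\theta_k\quad(i\in I_k),\qquad\|\theta_k\|_2\leq B\equiv Mp^d .
\end{equation}

{\bf Estimator:} Set $\hat Y_i=Y_i$ for the subjects who never leave. For $k=K,\ldots,1$, impute the outcomes of those who leave at time $k$ by ridge regression on those who stay:
\[
\hat Y_i=\phi_{k,i}^\top\Sigma_k^{-1}\sum_{j\in I_{k+1}}\phi_{k,j}\hat Y_j\quad(T_i=k),\qquad
\Sigma_k=\mbox{Id}+\sum_{j\in I_{k+1}}\phi_{k,j}\phi_{k,j}^\top .
\]
Let $\psi_n^r=n^{-1}\sum_i\hat Y_i$. This uses neither $M$ nor $\Lambda$. At most $n$ regressions are needed. The inner product of two feature vectors is a product of $d$ counts divided by $p^d$, so in kernel form the cost is polynomial in $n$ and $d$.

\begin{theorem}\label{thhal}
Assume that each $Q_k=q_k(S_k)$ is of the form (\ref{orthant}), and that $(1-g_k)/g_k\leq\lambda_k$ for constants with $\sum_k\lambda_k\leq\Lambda$. Then, for all $n$, $K$ and $d$,
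\[
E|\psi_n^r-\psi_0|\leq\frac{e^{5\Lambda/2}}{\sqrt n}\Big\{\frac12+\Lambda M(1+\lceil\log_2n\rceil)^d\Big\}.
\]
The interval centered at $\psi_n^r$ with twenty times this radius is a finite sample $0.95$-confidence interval.
\end{theorem}

For the proof we run the estimator forward in time. Put $w_{0,i}=1$ and, for $j\in I_{k+1}$,
\[
v_k=\sum_{i:T_i=k}w_{k-1,i}\phi_{k,i},\qquad\Delta_{k,j}=\phi_{k,j}^\top\Sigma_k^{-1}v_k,\qquad w_{k,j}=w_{k-1,j}+\Delta_{k,j}.
\]
Thus $w_k$ is a vector indexed by $I_{k+1}$. Let $E_k$ denote expectation given the histories $\Hh_k$ of all subjects. These histories determine $w_{k-1}$, the $\phi_{k,i}$ and $\theta_k$.

\begin{lemma}\label{lemmaridge}
Write $w=w_{k-1}$. For any vector $y$ that is determined by these histories,
\begin{align*}
E_k|\theta_k^\top\Sigma_k^{-1}v_k|&\leq\lambda_kB\|w\|_2,\\
E_k\sum_{j\in I_{k+1}}y_j\Delta_{k,j}&\leq2\lambda_k\|w\|_2\|y\|_2,\\
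E_k\|\Delta_k\|_2^2&\leq(\lambda_k+5\lambda_k^2)\|w\|_2^2 .
\end{align*}
\end{lemma}
The proof is in Appendix \ref{appridge}.

{\bf Proof of Theorem \ref{thhal}:} The imputation formula gives $\sum_{I_k}w_{k-1,i}\hat Y_i=\sum_{I_{k+1}}w_{k,j}\hat Y_j$. Hence $n\psi_n^r=\sum_{I_{K+1}}w_{K,j}Y_j$. By (\ref{features}),
\[
\sum_{I_{k+1}}w_{k,j}Q_{k,j}-\sum_{I_k}w_{k-1,i}Q_{k,i}=\theta_k^\top(\Sigma_k-\mbox{Id})\Sigma_k^{-1}v_k-\theta_k^\top v_k=-\theta_k^\top\Sigma_k^{-1}v_k .
\]
Telescoping yields $n(\psi_n^r-\psi_0)=X-\sum_k\theta_k^\top\Sigma_k^{-1}v_k$, where
\[
X=\sum_i(Q_{1,i}-\psi_0)+\sum_kX_k,\qquad X_k=\sum_{j\in I_{k+1}}w_{k,j}(Q_{k+1,j}-Q_{k,j}).
\]
By Lemma \ref{lemmaridge},
\[
E_k\|w_k\|_2^2\leq(1+5\lambda_k+5\lambda_k^2)\|w_{k-1}\|_2^2\leq e^{5\lambda_k}\|w_{k-1}\|_2^2 .
\]
So $E\|w_k\|_2^2\leq n\exp(5\sum_{j\leq k}\lambda_j)$. The first bound of the lemma then gives
\[
E\sum_k|\theta_k^\top\Sigma_k^{-1}v_k|\leq\Lambda Be^{5\Lambda/2}\sqrt n .
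\]

It remains to bound $X$. Given all histories through $A_k$, the summands of $X_k$ are independent and centered. With $V_{k,j}=Q_{k,j}(1-Q_{k,j})\in[0,1/4]$, the conditional variance of $Q_{k+1,j}$ equals $V_{k,j}$ minus the conditional mean of $V_{k+1,j}$. Put $G_k=E\sum_{I_k}w_{k-1,i}^2V_{k,i}$. Lemma \ref{lemmaridge} with $y_j=w_{k-1,j}V_{k,j}$ gives
\[
EX_k^2=E\sum_{I_{k+1}}w_{k,j}^2V_{k,j}-G_{k+1}\leq G_k-G_{k+1}+\tfrac14(e^{5\lambda_k}-1)E\|w_{k-1}\|_2^2 .
\]
The terms of $X$ are orthogonal, $G_{K+1}\geq0$, and $n\Var Q_1+G_1=n\psi_0(1-\psi_0)\leq n/4$. Summing over $k$ gives $EX^2\leq ne^{5\Lambda}/4$. This proves the risk bound, and Markov's inequality gives the coverage. $\Box$

\paragraph{Remark on other kernels:} The proof uses only (\ref{features}) and $\|\phi_{k,i}\|_2\leq1$. It therefore gives risk $O(n^{-1/2})$, uniformly in $K$, for a ball in any reproducing kernel Hilbert space with bounded kernel. This includes Sobolev balls of smoothness above $d/2$, whose entropy exponent can be close to $2$.

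\subsection{Half-space indicators}
{\bf Statistical model:} Let $L_k$ take values in $[0,1]^d\cup\{\dagger\}$, with $\dagger=(-1,\ldots,-1)$. Suppose that $Q_k=q_k(L_k)$, where $q_k$ is $[0,1]$-valued on this set and is an integral of half-space indicators against a signed measure of total variation at most $2$. These are networks with one hidden layer of threshold units, as studied by \citet{Barron93}. By the entropy bound for convex hulls of VC classes \citep[Section 2.6]{vdVW96}, condition (\ref{entropy}) holds with $\alpha=2(d+1)/(d+2)<2$. So Theorem \ref{thupper} gives root-$n$ intervals for every fixed $K$.

\begin{theorem}\label{thhalf}
Consider this model under (\ref{odds}), with $d\geq7$ and $\Lambda>0$ fixed. There is $c>0$ such that, for all large $n$ and all $K\geq\sqrt n$, the maximal risk of any estimator and the maximal expected length of any finite sample $0.95$-confidence interval are at least
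\[
c\,n^{-(d+4)/(3d+2)}/\log n .
\]
The exponent $(d+4)/(3d+2)$ is below $1/2$ and tends to $1/3$ as $d$ grows.
\end{theorem}
{\bf Proof:} We apply Lemma \ref{lemmamix} with $\mu$ uniform on $[0,1]^d$, $c_0=\min(\Lambda,1)/8$, and
\[
J=\lceil n^{(d+4)/(3d+2)}\rceil,\quad s=\lceil n/J\rceil,\quad N=\lceil(200Js^2)^{1/d}\rceil,\quad a^{-2}=16(3d+2)\log n .
\]
Take $s$ disjoint subsets of $\{1,\ldots,N\}^d$, each of size $200Js$. Draw one frequency $\omega_i$ uniformly from each subset, draw independent random signs $\epsilon_i$, and put
\[
u(x)=a\sqrt{2/s}\,\sum_{i=1}^s\epsilon_i\sin(2\pi\omega_i^\top x).
\]
Then $\mu u=0$ and $\mu u^2=a^2$.

For large $n$, the function $u$ varies by at most $1/2$ within the cells of a fixed grid with at most $n^{3d}$ points. At each grid point, Hoeffding's inequality bounds $P(|u(x)|>1/2)$ by $2\exp\{-1/(16a^2)\}$. Hence
\[
P(\sup|u|>1)\leq2n^{-2}\leq1/(100J).
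\]
Let $\Pi$ be the law of $u$ given $\sup|u|\leq1$.

Before conditioning, two independent draws satisfy
\[
E\exp\{2n\vartheta\mu(uu')\}=\Big\{1+\frac{\cosh(2n\vartheta a^2/s)-1}{200Js}\Big\}^s\leq e^{1/(200J)},
\]
because $2n\vartheta a^2\leq s$. Conditioning multiplies this bound by at most $\{1-1/(100J)\}^{-2}$, so (\ref{chi}) holds.

It remains to check that the regressions (\ref{Qlower}) are in the model. On the cube,
\[
\sin(2\pi\omega_i^\top x)=\int_0^{dN}2\pi\cos(2\pi t)\,I(\omega_i^\top x\geq t)\,dt,\qquad1=I(x_1\geq0).
\]
Both right sides vanish at $\dagger$. So $Q_k$ is represented by a measure of total variation at most $1+2\pi dN\vartheta a\sqrt{2s}$. Our choice of $J$ makes $N\sqrt s/J$ bounded, and $a\to0$. The total variation is therefore at most $2$ for large $n$, and Lemma \ref{lemmamix} gives the claim. $\Box$

\section{Discussion}\label{secdisc}
Long follow-up is usually considered difficult because inverse probability weights become large. Theorems \ref{thupper} and \ref{thlower} quantify a second difficulty, which is present when the weights are bounded. Each period can bring a new confounder, and few subjects leave during that period to reveal it. This cost stops growing with $K$ because a bounded outcome has only a fixed amount of variance to distribute over time.

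The results also give one precise sense in which the orthant basis is a good choice. In every fixed dimension it permits root-$n$ inference, up to logarithms, for any number of time points. The half-space basis does not, although both generate Donsker classes. In particular, no argument based on the Donsker property alone can justify root-$n$ intervals, by the bootstrap or otherwise, uniformly in $K$.

Several limitations remain. The estimator of Theorem \ref{thupper} searches over nets and is not practical, and the constants in our finite sample intervals are conservative. Corollary \ref{corboot} resamples batch estimates, so it does not settle the conjecture of \citet{vdL17} about bootstrapping the sequential HAL-TMLE itself. Our odds conditions exclude studies in which a fixed fraction of subjects can leave at each of many time points. Finally, we do not know whether the logarithmic factor in Theorem \ref{thhal} is needed when $K$ is of order $\sqrt n$ or larger.

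\appendix
\section*{Appendix.}

\section{Empirical process bounds: Proof of Lemma \ref{lemmaep}}\label{appep}
(a) Symmetrize and condition on the data. Up to the factor $(P_n\xi^2/n)^{1/2}$, the resulting Rademacher process is sub-Gaussian for the $L^2$-metric of the probability measure with masses proportional to $\xi(O_i)^2$. Dudley's bound \citep[Corollary 2.2.8]{vdVW96} shows that its expected supremum is at most
\[
C(P_n\xi^2/n)^{1/2}\int_0^{2\ell}(\tau\epsilon)^{-\alpha/2}d\epsilon .
\]
The integral is at most $C\ell\tau^{-\alpha/2}$ because $\alpha<2$. Now take expectations and use Jensen's inequality.

(b) Suppose that ${\cal V}$ shatters $D$ points with margin $\gamma$. There are at least $e^{D/8}$ sign patterns at pairwise Hamming distance at least $D/4$. The functions realizing them are $\gamma$-separated in $L^2$ of the uniform measure on the points. Hence $D\leq8C_1(\gamma/3)^{-\alpha}$.

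By \citet{Alon97}, for a uniformly bounded class the logarithm of the $\gamma$-covering number in maximum norm on $2n$ points is at most $C(1+D')\log^2(2n/\gamma)$, where $D'$ is the shattering dimension at margin $c\gamma$. Applying this at a constant fraction of $\gamma$ bounds the size of a maximal $\gamma$-separated subset of ${\cal V}$, which is the required net.

(c) Introduce an independent second sample with empirical measure $P_n'$. The left side is at most
\[
E\sup_v\{P_n'\chi(|v|-2\gamma)-2P_n\chi(|v|)\}.
\]
Condition on the $n$ unordered pairs of observations, and take a $\gamma$-net on these $2n$ points. If $\bar v$ is the net member for $v$, then at each of them
\[
\chi(|v|-2\gamma)\leq\chi(|\bar v|-\gamma)\leq\chi(|v|).
\]
Let $a_i,b_i\in[0,1]$ be the values of the middle expression on pair $i$. The supremum is at most $n^{-1}$ times the maximum over the net of
\[
S=\sum_i\big\{\tfrac32\epsilon_i(a_i-b_i)-\tfrac12(a_i+b_i)\big\},
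\]
where the independent signs $\epsilon_i$ encode the order within the pairs. Since $(a_i-b_i)^2\leq a_i+b_i$, Hoeffding's lemma gives $E\exp(4S/9)\leq1$. The expected maximum is therefore at most $9/4$ times the log-cardinality of the net, and (b) finishes the proof. $\Box$

\section{Redistribution of weights at one time point: Proof of Lemma \ref{lemmaridge}}\label{appridge}
We drop the index $k$ and condition on the histories $\Hh_k$. The subjects in $I_k$ then leave independently, with odds $o_i\leq\lambda$. Let $R=I_{k+1}$ be the set of those who stay. For any function $f$,
\begin{equation}\label{switch}
E\sum_{i\in I_k\setminus R}f(i,R)=E\sum_{i\in R}o_if(i,R\setminus\{i\}).
\end{equation}
The same identity holds for sums over pairs $i\neq j$, with the factor $o_io_j$ and the set $R\setminus\{i,j\}$.

Let $\Phi$ be the matrix with rows $\phi_i^\top$, $i\in R$. Then $\Sigma=\mbox{Id}+\Phi^\top\Phi$. Put $H=\Phi\Sigma^{-1}\Phi^\top$ and $d_i=1-H_{ii}$. The eigenvalues of $H$ lie in $[0,1]$. It follows that $H$ with its diagonal removed has operator norm at most $1$, and that
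\[
\sum_{j\neq i}H_{ij}^2\leq H_{ii}-H_{ii}^2\leq1/4 .
\]
The operator norm of $\Phi\Sigma^{-1}$ is at most $\sup_xx/(1+x^2)=1/2$. Write $\Sigma_{-i}$ for $\Sigma$ with subject $i$ removed. The Sherman--Morrison formula gives
\[
\phi_i^\top\Sigma_{-i}^{-1}=\phi_i^\top\Sigma^{-1}/d_i,\qquad d_i=(1+\phi_i^\top\Sigma_{-i}^{-1}\phi_i)^{-1}\geq1/2 .
\]

{\bf First bound:} By (\ref{switch}),
\[
E|\theta^\top\Sigma^{-1}v|\leq E\sum_{i\in R}\frac{o_i|w_i|}{d_i}|\phi_i^\top\Sigma^{-1}\theta|\leq2\lambda\|w\|_2\,E\|\Phi\Sigma^{-1}\theta\|_2\leq\lambda B\|w\|_2 .
\]

{\bf Second bound:} In the same way,
\[
E\sum_{j\in R}y_j\Delta_j=E\sum_{i\neq j\in R}\frac{o_iw_i}{d_i}H_{ij}y_j\leq2\lambda\|w\|_2\|y\|_2 .
\]

{\bf Third bound:} We have $\|\Delta\|_2^2=v^\top\Sigma^{-1}(\Sigma-\mbox{Id})\Sigma^{-1}v\leq v^\top\Sigma^{-1}v$. Expand the right side as a double sum over the subjects who leave. The diagonal terms have total expectation at most $\lambda\|w\|_2^2$. By the pair version of (\ref{switch}), the other terms have total expectation
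\[
E\sum_{i\neq j\in R}o_iw_i\,o_jw_j\,\Gamma_{ij},\qquad\Gamma_{ij}=\phi_i^\top\Sigma_{-i,-j}^{-1}\phi_j\in[-1,1].
\]
The Woodbury formula gives $\Gamma_{ij}=H_{ij}/(d_id_j-H_{ij}^2)$, that is,
\[
\Gamma_{ij}=\frac{H_{ij}}{d_id_j}+\frac{\Gamma_{ij}H_{ij}^2}{d_id_j}\qquad(i\neq j).
\]
Regard both terms as symmetric matrices with zero diagonal. The first has operator norm at most $4$. The second has absolute row sums at most $1$, and hence operator norm at most $1$. The off-diagonal terms therefore contribute at most $5\lambda^2\|w\|_2^2$. $\Box$

\end{document}
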